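# A near-optimal quantum framework for matrix exponential dimensionality reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix Exponential Dimensionality Reduction (MEDR) projects $M$-dimensional samples onto $m$ eigenvectors of $e^{-S_2}e^{S_1}$. Li et al. gave a quantum framework that prepares the digital-encoded state of the compressed data with $\widetilde O(\kappa m\sqrt M R^2/\epsilon)$ calls to normalized block-encodings. Here $\kappa$ is a condition number, $R$ bounds the sample norms, $\epsilon$ is the entry error, and the eigenvalues are resolved at spacing $\Delta\sim1/m$. We prepare this state, to any constant state error, with
$$\widetilde O\left(\frac{\sqrt M+R/\epsilon}{\Delta\sqrt m}\right)$$
calls, which is $\widetilde O(\sqrt m(\sqrt M+R/\epsilon))$ in their setting. We also prove a lower bound that matches in $M$, $m$, $\Delta$ and $R/\epsilon$ simultaneously, up to logarithmic factors. The first term is smaller by a factor $m$ than the best general bound for finding the $m$ eigenvalues alone. The framework accepts singular and noncommuting data matrices and keeps the signs of the compressed entries.

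## I. Introduction

Dimensionality Reduction (DR) is a natural first stage for quantum machine learning, since the cost of later stages often grows with the number of features. Quantum algorithms are known for principal component analysis [1], discriminant analysis [2] and the compression of a dataset in superposition [3].

Many linear DR methods solve a generalized eigenproblem for two data matrices $S_1,S_2$, which become singular when there are fewer samples than features. MEDR [4] avoids this small-sample-size problem by exponentiating both matrices. Li et al. [5] designed a Quantum MEDR (QMEDR) framework. Suppose $I/\kappa_t\preceq S_t\preceq I$ for $t=1,2$, with block-encodings of normalizations $\alpha,\beta$, ancilla counts $a,b$ and costs $T_1,T_2$. Their main theorem prepares the compressed digital-encoded state in time
$$\widetilde O\left(\frac{T\,m\sqrt M R^2}{\epsilon}\right),\qquad T=\max\{\alpha\kappa_1(a+T_1),\ \beta\kappa_2(b+T_2)\}.\tag{1}$$

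General tools for block-encoded eigenproblems give a stronger benchmark. Finding the smallest eigenvalue to precision $\Delta$ takes $\widetilde\Theta(\sqrt M/\Delta)$ queries [6, 7], and logarithmic factors have recently been removed for ground energies and ground states [8, 9]. Chen, Gilyén and de Wolf [10] locate the $m$-th eigenvalue with $\widetilde O(\sqrt{Mm}/\Delta)$ queries. Gao, Ji and Wang [11] find the $m$ lowest eigenvalues at the same cost when the eigenbasis is known. Once an eigenvalue is located, filtering and amplitude estimation give the size of a projection with $\widetilde O(R/(\epsilon\Delta))$ queries. These tools therefore point to a cost of $(\sqrt{Mm}+R/\epsilon)/\Delta$.

In this paper we improve both terms of that cost and show that the result is essentially optimal. The contributions are the following.

(a) We locate the $j$-th of $m$ separated eigenvalues with $\widetilde O(\sqrt{M/(m-j)}/\Delta)$ queries, without finding the ones below it.

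(b) We prepare the compressed state, to constant state error, in time $\widetilde O\big(T_0(\sqrt M+R/\epsilon)/(\Delta\sqrt m)\big)$. Here $T_0=\alpha(a+T_1)+\beta(b+T_2)$ contains no condition number.

(c) We prove a matching lower bound on the number of calls to each block-encoding. It holds even for well-conditioned commuting matrices and unsigned output.

Section II fixes the problem and the tools. Section III presents the framework and analyzes its complexity. Section IV gives applications, Sec. V compares with related work, and Sec. VI concludes. The lemmas and the lower bound are proved in the appendices.

## II. Preliminaries

### A. MEDR framework

Let $X\in\mathbb R^{N\times M}$ have rows $\mathbf x_i$ with $\|\mathbf x_i\|\le R$, where $M$ is a power of two. Let $S_1,S_2$ be real symmetric $M\times M$ matrices of spectral norm at most one. The matrix $e^{-S_2}e^{S_1}$ is similar to a positive definite matrix, so its eigenvalues $\lambda_0\le\dots\le\lambda_{M-1}$ are real. For $1\le m<M$ and a known $\Delta>0$, we assume
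$$\lambda_{j+1}-\lambda_j\ge\Delta\qquad(0\le j<m).\tag{2}$$
Nothing is assumed about the remaining gaps.

The framework of [5] also needs (2), because it tells eigenvectors apart by a phase-estimation register. The bound (1) is derived for a precision of order $1/m$. Theorem 4 below shows that a dependence on $\Delta$ is unavoidable.

Let $\mathbf v_j$ be a real unit eigenvector for $\lambda_j$, and put $y_{ij}=\langle\mathbf x_i,\mathbf v_j\rangle$. Each $\mathbf v_j$ with $j<m$ is unique up to sign.

**Definition 1.** A matrix $\widetilde Y\in\mathbb R^{N\times m}$ is *$\epsilon$-accurate* if, for some choice of the signs of $\mathbf v_0,\dots,\mathbf v_{m-1}$, we have $|\tilde y_{ij}-y_{ij}|\le\epsilon$ for all $i,j$. Its digital-encoded state is
$$|\psi_{\widetilde Y}\rangle=\frac1{\sqrt{Nm}}\sum_{i=0}^{N-1}\sum_{j=0}^{m-1}|i\rangle|j\rangle|\tilde y_{ij}\rangle .$$

### B. Block-encoding framework

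**Definition 2** ([12]). A unitary $U$ is an $(\alpha,a,\delta)$-block-encoding of $A$ if $\|A-\alpha(\langle0|^{\otimes a}\otimes I)U(|0\rangle^{\otimes a}\otimes I)\|\le\delta$. We say that $U$ *encodes* $A$ if $\alpha=1$ and $\delta=0$. A vector of norm at most one is treated as a one-column matrix.

A call to a circuit may be controlled or inverted. We use the following two results.

**Theorem 1** (Matrix arithmetic [12]). A product of encoded matrices can be encoded with one call to each factor. The same holds for a linear combination whose coefficients have absolute sum at most one. If $A$ is encoded, the following matrices can be encoded to error $\delta$.

1. The matrix $P(A)$, with $O(d)$ calls, if $A$ is Hermitian and $P$ is a real polynomial of degree $d$ with $|P|\le1/2$ on $[-1,1]$.
2. The matrix $sA^{+}/4$ and the partial isometry in the polar decomposition of $A$, each with $O(s^{-1}\log(1/\delta))$ calls, if all nonzero singular values of $A$ are at least $s$.

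The number of extra gates per call is linear in the number of qubits.

For a vector $\mathbf u$ with $\|\mathbf u\|\ge s$, item 2 prepares $\mathbf u/\|\mathbf u\|$ with its phase and with the ancillas in $|0\rangle$. We call this *normalizing with threshold $s$*.

**Theorem 2** (Amplitude estimation [13]). One copy of a state $|\phi\rangle$, together with $O(1/\xi)$ controlled reflections about $|\phi\rangle$ and about a projector $\Pi$, gives $\|\Pi|\phi\rangle\|$ to error $\xi$ with probability at least $8/\pi^2$. The median of $O(\log(1/\delta))$ runs fails with probability at most $\delta$.

Below, $\eta$ denotes the state error. The notation $\widetilde O$ hides factors polylogarithmic in $N,M,\alpha,\beta,1/\Delta,R/\epsilon$ and $1/\eta$. *Negligible* means at most a sufficiently small inverse polynomial in these parameters. Time counts gates and oracle costs. As usual, it excludes the input-independent classical computation of the phase factors in Theorem 1.

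An encoding with negligible error is negligibly close in operator norm to an exact encoding (Appendix A), and operator-norm errors add along a circuit. All costs below are polylogarithmic in the inverse of such errors. We therefore treat these encodings as exact, and we run every amplitude estimation with negligible failure probability.

## III. Near-optimal QMEDR framework based on block-encoding

As in [5], we assume that $X$ is held in a structured QRAM [14]. It implements $|i\rangle|0\rangle\mapsto|i\rangle|\,\|\mathbf x_i\|\,\rangle$ and $|i\rangle|0\rangle\mapsto|i\rangle\,\mathbf x_i/\|\mathbf x_i\|$ in time $\widetilde O(1)$. With one controlled rotation, these maps encode $\mathbf x_i/R$, controlled on $i$.

**Theorem 3** (Near-optimal QMEDR framework). Assume $\|S_1\|,\|S_2\|\le1$ and (2). Let $U_1,U_2$ be block-encodings of $S_1,S_2$ with normalizations $\alpha,\beta\ge1$, ancilla counts $a,b$, costs $T_1,T_2$ and negligible errors. Let $0<\epsilon\le R$ and $0<\eta\le1/2$. In each part below, the algorithm draws a classical random seed that, together with the input, determines an $\epsilon$-accurate matrix $\widetilde Y$. Expectations are over this seed.

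(i) The algorithm prepares a state $|\phi\rangle$ with $\mathbb E\big\||\phi\rangle-|\psi_{\widetilde Y}\rangle|0\rangle\big\|^2\le\eta$, at cost
$$Q=\frac{\sqrt M+R/\epsilon}{\eta^{3/2}\Delta\sqrt m}.$$

(ii) For any integer $1\le r\le m$, the algorithm implements a unitary $V$ that uses $i,j$ only as controls. For every $i$, and for all but at most $2(r-1)$ labels $j<m$,
$$\mathbb E\big\|V|i,j,0\rangle|0\rangle-|i,j,\tilde y_{ij}\rangle|0\rangle\big\|^2\le\eta .$$
The cost is
$$Q=\frac{\sqrt M+R/\epsilon}{\eta\,\Delta\sqrt r}.$$

Cost $Q$ means $\widetilde O(\alpha Q)$ calls to $U_1$, $\widetilde O(\beta Q)$ calls to $U_2$, and total time $\widetilde O(T_0Q)$, where $T_0=\alpha(a+T_1)+\beta(b+T_2)$.

With $r=1$, part (ii) gives coherent access to every entry. We construct $V$ in Sec. III A and finish the proof in Sec. III B.

### A. QMEDR framework

The algorithm never lists the $m$ eigenvalues. In the branch $|i,j\rangle$ it locates only $\lambda_j$, computes $y_{ij}$, and erases its work. There are three steps.

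#### 1. Construct the block-encoding of a symmetric form of $e^{-S_2}e^{S_1}$

Call a smooth, compactly supported $f:\mathbb R\to\mathbb C$ a *window* if $\|f^{(k)}\|_\infty\le C_f^{k+1}(k!)^2$ for all $k\ge0$. This is the Gevrey condition of order two. On compact sets it is preserved by products, affine substitutions and composition with entire functions. It also admits monotone steps and cutoff functions on any prescribed intervals [15]. We use finitely many fixed windows, so all constants attached to them are absolute.

**Lemma 1.** Let $f$ be a window, $H$ an encoded Hermitian matrix, $|E|\le1$ and $0<\Gamma\le2$. Then $f((H-E)/\Gamma)/c_f$ can be encoded with $\widetilde O(1/\Gamma)$ calls, where $c_f$ depends only on $f$. The number $E$ may be held in a quantum register.

*Proof.* See Appendix A. ∎

Put $B=e^{-S_2/2}$. Multiply $e^{t}$ and $e^{-t/2}$ by a cutoff equal to one on $[-1,1]$. Apply Lemma 1 with these windows and $E=0$, to $S_1/\alpha$ with $\Gamma=1/\alpha$ and to $S_2/\beta$ with $\Gamma=1/\beta$. For absolute constants $c_B,c_H$, we obtain encodings of $B/c_B$ and of
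$$H=Be^{S_1}B/c_H .$$
Each takes time $\widetilde O(T_0)$. We refer to a call to either of them as a *basic call*.

The matrix $H$ is real symmetric, satisfies $0\preceq H\preceq I$, and obeys $e^{-S_2}e^{S_1}=c_HBHB^{-1}$. Its eigenvalues are $\mu_k=\lambda_k/c_H$. The first $m+1$ of them are separated by $\gamma=\Delta/c_H$, so $m\gamma\le1$. Let $\mathbf w_k$ be a corresponding real orthonormal eigenbasis. Then $\mathbf v_j=B\mathbf w_j/\|B\mathbf w_j\|$, and hence
$$y_{ij}=R\,\frac{\langle\mathbf u_i,\mathbf w_j\rangle}{\nu_j},\qquad \mathbf u_i=\frac{B\mathbf x_i}{c_BR},\qquad \nu_j=\frac{\|B\mathbf w_j\|}{c_B}\ge\frac{e^{-1/2}}{c_B}.\tag{3}$$
The vector $\mathbf u_i$ is encoded with one basic call and $O(1)$ QRAM calls.

#### 2. Locate the $j$-th eigenvalue

For a vector $\mathbf u$, define its weight near $E$ at scale $\Gamma$ by
$$W_{\mathbf u}(E,\Gamma)=\big\|\Gamma(H-E+\mathrm i\Gamma)^{-1}\mathbf u\big\|^2=\sum_k\frac{\Gamma^2|\langle\mathbf w_k,\mathbf u\rangle|^2}{(\mu_k-E)^2+\Gamma^2}.$$
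When this weight is small, the filtered vector can be amplified without increasing the cost of the filter.

**Lemma 2** (Amplified window). In the setting of Lemma 1, let $\mathbf u$ be an encoded vector. Suppose that $\sigma\ge\Gamma$ and $W_{\mathbf u}(E,\Gamma)\le\sigma^2$. Then the vector
$$\frac{1}{c_f'\,\sigma}\,f\Big(\frac{H-E}\Gamma\Big)\mathbf u$$
can be encoded with $\widetilde O(1/\Gamma)$ calls to the encodings of $H$ and $\mathbf u$. The constant $c_f'$ depends only on $f$.

*Proof.* See Appendix A. ∎

We also apply this lemma to $H\otimes I$ and the state $\Phi=M^{-1/2}\sum_k|k\rangle|k\rangle$. In $W_\Phi$, each factor $|\langle\mathbf w_k,\mathbf u\rangle|^2$ is replaced by $1/M$. The separation of the eigenvalues keeps the relevant weights small.

**Lemma 3.** Let $1\le r\le m$ be an integer.

(a) $W_{\mathbf u}(E',\Gamma)\le(1+|E'-E|/\Gamma)^2\,W_{\mathbf u}(E,\Gamma)$.

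(b) If $j\le m-r$ and $\Gamma\ge\gamma/8$, then $W_\Phi(\mu_j,\Gamma)\le21\,\Gamma/(r\gamma)$.

(c) If $\|\mathbf u\|\le1$, then $W_{\mathbf u}(\mu_j,\gamma)\le6/r$ for all but at most $r-1$ labels $j<m$.

*Proof.* See Appendix B. ∎

We find $\mu_j$ by bisection. Each test counts the eigenvalues below a threshold, grouped dyadically by their distance $\Gamma$ from it. A distant group may contain more eigenvalues, but its filter is cheaper. Lemmas 2 and 3 balance these two effects.

**Lemma 4** (Eigenvalue selection). There is an algorithm that, given $j\le m-r$ in a register, returns $E\in[0,1]$ with $|E-\mu_j|\le\gamma/4$, except with negligible probability. It uses $\widetilde O(\sqrt{M/r}/\gamma)$ basic calls.

*Proof.* See Appendix C. ∎

Fix a window $\chi$ that equals one on $[-1/4,1/4]$ and vanishes outside $(-3/4,3/4)$. Every successful output $E$ of Lemma 4 satisfies
$$\chi\big((H-E)/\gamma\big)=\mathbf w_j\mathbf w_j^{T}=:P_j .\tag{4}$$

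#### 3. Construct the compressed digital-encoded state

Call $(i,j)$ *good* if $j\le m-r$ and $W_{\mathbf u_i}(\mu_j,\gamma)\le6/r$. By Lemma 3(c), each row has at most $2(r-1)$ pairs that are not good. The algorithm does not need to recognize them.

All rows must use the same sign for $\mathbf w_j$. We fix that sign with a random reference vector.

**Lemma 5.** Let $J=\lceil12\ln(8/\eta)\rceil$. There is a random real vector $\mathbf g$, independent of the input and encoded by $\widetilde O(1)$ gates, with the following property. For each $j\le m-r$, with probability at least $1-\eta/2$,
$$|\langle\mathbf g,\mathbf w_j\rangle|\ge\frac{\eta}{4J\sqrt{2M}}\qquad\text{and}\qquad W_{\mathbf g}(\mu_j,\gamma)\le\frac{84J}{r}.\tag{5}$$

*Proof.* See Appendix D. ∎

The seed consists of $\mathbf g$ and an independent uniform $\tau\in[0,\epsilon)$. Orient every $\mathbf w_j$ so that $\langle\mathbf g,\mathbf w_j\rangle\ge0$, define $y_{ij}$ by (3), and set
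$$\tilde y_{ij}=\epsilon\,\lfloor(y_{ij}+\tau)/\epsilon\rfloor .\tag{6}$$
The matrix $\widetilde Y$ is $\epsilon$-accurate for every seed.

Fix a good pair $(i,j)$. Call the seed *favorable* if (5) holds and $y_{ij}+\tau$ is at distance more than $\eta\epsilon/4$ from $\epsilon\mathbb Z$. The second condition fails with probability $\eta/2$, so the seed is favorable with probability at least $1-\eta$. Assume that it is, and that step 2 has succeeded. By Lemma 3(a), moving from $\mu_j$ to $E$ increases a weight at scale $\gamma$ by a factor of at most $25/16$.

**(3.1) Prepare the oriented eigenvector.** Apply Lemma 2 to $\chi$ and $\mathbf g$, with $\Gamma=\gamma$ and $\sigma=12\sqrt{J/r}$. Its hypotheses follow from (5) and $\gamma\le1/r$. By (4), we obtain a positive multiple of $\mathbf w_j$, of length $\Omega(\eta J^{-3/2}\sqrt{r/M})$. Normalizing it prepares $\mathbf w_j$ with $\widetilde O(\sqrt{M/r}/(\eta\gamma))$ basic calls.

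**(3.2) Estimate the signed overlap.** Apply Lemma 2 to $\chi$ and $\mathbf u_i$, with $\Gamma=\gamma$ and $\sigma=4/\sqrt r$. This is allowed because the pair is good. With $\widetilde O(1/\gamma)$ basic calls, it encodes the vector $p\,\mathbf w_j$, where
$$p=\frac{\sqrt r}{4c'_\chi}\langle\mathbf u_i,\mathbf w_j\rangle,\qquad|p|\le1 .$$
Let $\xi=c\min\{1,\eta\epsilon\sqrt r/R\}$ for a small absolute constant $c$. Estimate $|p|$ to error $\xi$ by Theorem 2.

Next, normalize the same vector with threshold $\xi$. If $|p|\ge\xi$, this circuit prepares $\operatorname{sgn}(p)\mathbf w_j$. One Hadamard test against the circuit of (3.1) then returns $\operatorname{sgn}(p)$. If $|p|<\xi$, either sign is acceptable. In both cases we obtain $\hat p$ with $|\hat p-p|\le3\xi$.

**(3.3) Estimate the normalization.** By (4), Lemma 1 and a linear combination, we can encode $(2P_j-I)/(2c_\chi+1)$. Its polar factor is $2P_j-I$, so this reflection costs $\widetilde O(1/\gamma)$ basic calls.

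Let $U_B$ encode $B/c_B$. The component of $U_B|0\rangle|\mathbf w_j\rangle$ with the ancillas in $|0\rangle$ has norm $\nu_j$. The reflection about this state is $U_B(2|0\rangle\langle0|\otimes P_j-I)U_B^\dagger$, which also costs $\widetilde O(1/\gamma)$. Theorem 2 gives $\hat\nu$ with $|\hat\nu-\nu_j|\le\xi$. Stage (3.1) is needed only once in each of the logarithmically many runs.

**(3.4) Round and uncompute.** Set $\hat y=4c'_\chi R\,\hat p/(\sqrt r\,\hat\nu)$. Since $|p|\le1$ and $\nu_j$ is bounded below by a constant, (3) gives
$$|\hat y-y_{ij}|=O(R\xi/\sqrt r)\le\eta\epsilon/8$$
when $c$ is small enough. The seed is favorable, so rounding $\hat y$ as in (6) gives exactly $\tilde y_{ij}$. This remains true when $\tau$ is stored to precision $\eta\epsilon/8$.

The circuit $V$ runs steps 2 and 3 with all measurements deferred, copies the rounded value to the output register, and reverses the computation. The scales, polynomials and repetition counts do not depend on $i$ or $j$, so these registers act only as controls.

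### B. Complexity analysis

**Error.** For a good pair and a favorable seed, the rounded value equals $\tilde y_{ij}$ except with negligible probability $\delta$. After copying and reversing, the state is within $2\sqrt\delta$ of $|i,j,\tilde y_{ij}\rangle|0\rangle$. For any other seed, the squared distance is at most $4$. The expected squared distance is therefore at most $5\eta$. Running the construction with $\eta/5$ gives the error bound in part (ii).

**Cost.** Table I lists the basic calls. Since $r\le M$ and $\gamma=\Theta(\Delta)$, they sum to $\widetilde O\big((\sqrt M+R/\epsilon)/(\eta\Delta\sqrt r)\big)$. Each basic call uses $\widetilde O(\alpha)$ calls to $U_1$ and $\widetilde O(\beta)$ calls to $U_2$. Including the accompanying gates and QRAM calls, it takes time $\widetilde O(T_0)$. This proves part (ii).

*Table I. Basic calls made by $V$.*

| Stage | Basic calls |
|---|---|
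| Step 2 | $\widetilde O(\sqrt{M/r}/\gamma)$ |
| All runs of (3.1) | $\widetilde O(\sqrt{M/r}/(\eta\gamma))$ |
| Remainder of (3.2) and (3.3) | $\widetilde O\big(1/\gamma+R/(\eta\epsilon\gamma\sqrt r)\big)$ |

For part (i), take $r=\lceil\eta m/16\rceil$ and use part (ii) with error $\eta/2$. Apply $V$ to the uniform superposition over $(i,j)$. The error vectors of distinct pairs are orthogonal, and the fraction of exceptional pairs is at most $2(r-1)/m\le\eta/8$. The expected squared error is thus at most $\eta/2+4\cdot\eta/8=\eta$. Substituting $r\ge\eta m/16$ gives the stated cost, and Theorem 3 follows. ∎

These costs cannot be lowered by more than logarithmic factors at constant $\eta$.

**Theorem 4** (Lower bound). Let $1\le n\le m$, $M\ge4m$, $m\Delta\le1/12$, $R\ge3\epsilon\sqrt n$ and $\alpha,\beta\ge1$. Suppose that, on every input allowed in Theorem 3, an algorithm outputs a triple $(i,j,z)$. Suppose that its law is within total variation distance $1/8$ of a law under which

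- $(i,j)$ is uniform on $\{0,\dots,N-1\}\times\{m-n,\dots,m-1\}$, and
- $\big||z|-|y_{ij}|\big|\le\epsilon$.

Then its worst-case number of calls to $U_1$ is
$$\Omega\left(\frac{\alpha\,(\sqrt M+R/\epsilon)}{\Delta\sqrt n}\right).$$
The same bound holds for $U_2$, with $\beta$ in place of $\alpha$. Both bounds hold even if $X$ is known, $S_1$ and $S_2$ commute, and $I/4\preceq S_1,S_2\preceq I$.

*Proof.* See Appendix E. ∎

Measuring a state that satisfies Theorem 3(i) gives total variation error at most $\sqrt\eta$. Hence $n=m$ shows that part (i) is optimal, up to logarithms, for every constant $\eta\le1/64$. For part (ii) with constant $\eta\le1/16$, take $n=1$ if $r=1$, and take $n=32r$ if $r\le m/32$.

## IV. Applications

**(1) Graph-based exponential methods.** In the exponential versions of locality preserving projections, unsupervised discriminant projection and neighborhood preserving embedding, each data matrix has the form $X^TFX$. Block-encodings for these methods are described in [5, Sec. IV]. Whenever the matrices are symmetric, have norm at most one and satisfy (2), Theorem 3 can replace the main theorem of [5], with the same preprocessing.

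If $N<M$, such matrices have rank less than $M$, so no finite $\kappa_1,\kappa_2$ satisfy the hypotheses behind (1). Theorem 3 has no invertibility hypothesis. It therefore covers the small-sample-size regime for which MEDR was designed.

**(2) Exponential discriminant analysis.** This method uses the largest eigenvalues. The corresponding eigenvectors belong to the smallest eigenvalues of the inverse matrix $e^{-S_1}e^{S_2}$. The spectrum lies in $[e^{-2},e^2]$, so inversion changes gaps by a factor of at most $e^4$. If the top $m+1$ eigenvalues are $\Delta$-separated, Theorem 3 applies after exchanging $S_1$ and $S_2$.

**(3) Principal components and excited energies.** For any encoded real symmetric $H$ with $0\preceq H\preceq I$, steps 2 and 3 apply with $B=I$ and $c_B=1$. Taking $H=(I-\Sigma)/2$ for an encoded covariance matrix $\Sigma$ gives its signed principal component scores under the analogous gap condition.

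Lemma 4 with $r=m-j$ locates $\mu_j$ with $\widetilde O(\sqrt{M/(m-j)}/\gamma)$ calls. In particular, if $\mu_0,\dots,\mu_{j+1}$ are $\gamma$-separated, then $\widetilde O(\sqrt M/\gamma)$ calls suffice, whatever the value of $j$.

## V. Discussion

The saving comes from using the separation (2) twice. It isolates each eigenvector, as in earlier algorithms. It also ensures that only $O(\Gamma/\gamma)$ of the relevant eigenvalues lie within distance $\Gamma\ge\gamma$ of a given one. A vector can therefore have large weight near only a few of them, and Lemma 2 turns small weight into amplification.

*Table II. Time for the compressed state at constant state error, without logarithmic factors. The first row sums the step costs in [5] at phase precision $\Delta$; that analysis takes the entries to be of order one. The second row is the benchmark of Sec. I and is not a published MEDR theorem.*

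| Method | Time |
|---|---|
| Li et al. [5] | $T\,(m+R^2/\epsilon)\sqrt M/\Delta$ |
| Eigenvalue search [10, 11], then filtering and amplitude estimation | $T_0(\sqrt{Mm}+R/\epsilon)/\Delta$ |
| Theorem 3(i) | $T_0(\sqrt M+R/\epsilon)/(\Delta\sqrt m)$ |

The output also differs from that of [5] in two ways. First, [5] recovers $y_{ij}$ from its square, which gives $|y_{ij}|$. A single choice of sign for $\mathbf v_j$ cannot in general make a whole column nonnegative. Second, [5] treats a non-Hermitian $e^{-S_2}e^{S_1}$ through its right singular vectors. These form an eigenbasis only when $S_1$ and $S_2$ commute.

Several ingredients come from earlier work:

- Symmetrizing a definite generalized eigenproblem is standard; see [16] for a quantum version. Matrix exponentials without a condition number already follow from [12].
- Lemma 2 adapts the augmented linear system of Dalzell [17] and the block preconditioning of Low and Su [18], which Dalzell and Su [19] apply to resolvents. It plays the role of Ambainis's variable-time amplitude amplification [20].
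- Bisection with spectral filters appears in [6, 10], and dyadic amplitude estimation appears in [21] and the work cited there.
- A reference state for quantum data compression was used in [3]. Rounding after a random shift follows Ta-Shma [22].
- The lower bound uses Ambainis's adversary method [23], with weak queries as in [7], on a variant of the counting problem of [24].

The new parts are the weight bounds for a separated spectrum, the selection algorithm built on them, and the matching bounds of Theorems 3 and 4.

We do not claim optimality in $\eta$. Its polynomial cost in part (ii) comes from fixing the signs and erasing the work registers. If one needs only an estimate of $|y_{ij}|$, one can run part (ii) with $r=1$, $\eta=1/4$ and independent seeds, and take the median of the absolute values. Failure probability $\delta$ then costs only a factor $O(\log(1/\delta))$.

## VI. Conclusion

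We have shown that preparing the compressed digital-encoded state of MEDR to constant error takes $\widetilde\Theta\big((\sqrt M+R/\epsilon)/(\Delta\sqrt m)\big)$ calls to normalized block-encodings, throughout the parameter range of Theorem 4. The algorithm needs no condition number and returns signed coordinates along the true eigenvectors. The exact logarithmic factors and the optimal dependence on the state error remain open.

## Appendix A: Approximate encodings and proofs of Lemmas 1 and 2

**Approximate encodings.** Let $U$ have block $\tilde A$, where $\|\tilde A-A\|\le\delta$ and $\|A\|\le1$. After adding an idle ancilla, the first block column of $U$ has the form
$$\begin{pmatrix}\tilde A\\ G\,(I-\tilde A^\dagger\tilde A)^{1/2}\end{pmatrix}$$
with $G$ an isometry. Replacing $\tilde A$ by $A$ gives another isometry. It is within $\delta+\sqrt{2\delta}$ of the first, because $\|\sqrt P-\sqrt{P'}\|\le\|P-P'\|^{1/2}$ for positive semidefinite $P,P'$.

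Project the remaining columns of $U$ onto the orthogonal complement of the new range, and take their polar factor. For small $\delta$, this moves them by $O(\sqrt\delta)$. The result is a unitary within $O(\sqrt\delta)$ of $U$ that encodes $A$ exactly.

**Proof of Lemma 1.** A linear combination encodes $(H-E)/2$, with a controlled rotation supplying $E$. Let $F(x)=f(2x/\Gamma)$, so that $\|F^{(k)}\|_\infty\le C_f(2C_fk^2/\Gamma)^k$.

By Jackson's theorem [25], for $d\ge2k$, a real function $F\in C^k[-1,1]$ has a polynomial approximation of degree $d$ with error at most $(\pi/d)^k\|F^{(k)}\|_\infty$. Take $d=\max\{2k,\lceil4\pi C_fk^2/\Gamma\rceil\}$. The real and imaginary parts of $F$ are then approximated to error $C_f2^{-k}$, which is negligible for a logarithmic $k$. Apply Theorem 1 to both parts and combine them. We may take $c_f=4(\|f\|_\infty+1)$. ∎

**Proof of Lemma 2.** Put $Z=H-E+\mathrm i\Gamma$ and
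$$K=\begin{pmatrix}Z&-\frac\Gamma\sigma\,\mathbf u\langle0|\\[2pt]0&\Gamma I\end{pmatrix},\qquad\text{so that}\qquad K^{-1}=\begin{pmatrix}Z^{-1}&\frac1\sigma Z^{-1}\mathbf u\langle0|\\[2pt]0&\Gamma^{-1}I\end{pmatrix}.$$
Since $|E|\le1$, $\Gamma\le2$ and $\Gamma/\sigma\le1$, a linear combination encodes $K/7$ with $O(1)$ calls.

The block-diagonal part of $K^{-1}$ has norm $1/\Gamma$. The off-diagonal block has norm $\sqrt{W_{\mathbf u}(E,\Gamma)}/(\sigma\Gamma)\le1/\Gamma$. Hence $\|K^{-1}\|\le2/\Gamma$, and every singular value of $K/7$ is at least $\Gamma/14$. Theorem 1 encodes $\Gamma K^{-1}/8$ with $\widetilde O(1/\Gamma)$ calls. Its upper right block gives an encoding of the vector $\Gamma Z^{-1}\mathbf u/(8\sigma)$.

The function $\tilde f(t)=(t+\mathrm i)f(t)$ is a window, and
$$\tilde f\big((H-E)/\Gamma\big)=f\big((H-E)/\Gamma\big)\,Z/\Gamma .$$
Applying it to the encoded vector by Lemma 1 proves the claim, with $c_f'=8c_{\tilde f}$. ∎

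## Appendix B: Proof of Lemma 3

Write $\Lambda(t)=1/(1+t^2)$. For real $s,t$ we have $|t+\mathrm i|\le(1+|s|)\,|t+s+\mathrm i|$. Thus $\Lambda(t+s)\le(1+|s|)^2\Lambda(t)$, which proves (a).

The numbers $\mu_0,\dots,\mu_{m-1}$ are $\gamma$-separated. Counting them outward on each side of any real $E$ gives
$$\sum_{k<m}\Lambda\Big(\frac{\mu_k-E}\Gamma\Big)\le2\sum_{l\ge0}\Lambda\Big(\frac{l\gamma}\Gamma\Big)\le2+\frac{\pi\Gamma}\gamma.\tag{B1}$$

For (b), the right side of (B1) is at most $20\Gamma/\gamma$. The indices $k<m$ therefore contribute at most $20\Gamma/(M\gamma)\le20\Gamma/(r\gamma)$ to $W_\Phi$. For $k\ge m$ we have $\mu_k-\mu_j\ge r\gamma$. These indices together contribute at most $\Gamma^2/(\Gamma^2+r^2\gamma^2)\le\Gamma/(2r\gamma)$.

For (c), exchange the order of summation and apply (B1) with $\Gamma=\gamma$ at each eigenvalue of $H$. This gives
$$\sum_{j<m}W_{\mathbf u}(\mu_j,\gamma)\le(2+\pi)\|\mathbf u\|^2<6 .$$
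Fewer than $r$ terms can exceed $6/r$. ∎

## Appendix C: Proof of Lemma 4

**Bisection.** We maintain a pair $(E,h)$ with $|E-\mu_j|\le2h$, starting from $(1/2,1/4)$. Below we build a test that answers *left* if $\mu_j\le E-h$ and *right* if $\mu_j\ge E$. In between, it may give either answer.

After *left* we know that $\mu_j\in[E-2h,E+h]$, and after *right* we know that $\mu_j\in[E-h,E+2h]$. We replace $E$ by $E-h/2$ or $E+h/2$, respectively, and replace $h$ by $3h/4$. The invariant is preserved, and the intervals are nested in $[0,1]$. We stop when $h\le\gamma/8$, which happens after $O(\log(2/\gamma))$ tests. Every test is run with $h>\gamma/8$.

**A smoothed count.** Let $\rho$ be a monotone Gevrey step of order two, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[-1/2,\infty)$. Put
$$\theta(t)=\sin^2\big(\tfrac\pi2\rho(t)\big),\qquad f(t)=\sin\big(\tfrac\pi2\rho(t)\big)\cos\big(\tfrac\pi2\rho(t/2)\big).$$
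Then $f$ is a window supported in $[-2,-1/2]$. Since $\theta(t)=1$ wherever $\theta(t/2)\ne0$, we have $f(t)^2=\theta(t)-\theta(t/2)$.

Let $L$ be the least integer with $2^Lh\ge2$, and let $\Gamma_\ell=2^\ell h$. Because $\mu_k-E\ge-1$, we have $\theta((\mu_k-E)/\Gamma_L)=0$. Telescoping gives
$$n:=\sum_k\theta\Big(\frac{\mu_k-E}h\Big)=\sum_{\ell=0}^{L-1}n_\ell,\qquad n_\ell=\sum_kf\Big(\frac{\mu_k-E}{\Gamma_\ell}\Big)^2 .$$

**Estimating one level.** For $\ell<L$ we have $\gamma/8<\Gamma_\ell<2$ and $|E-\mu_j|\le2\Gamma_\ell$. Parts (a) and (b) of Lemma 3 give $W_\Phi(E,\Gamma_\ell)\le189\,\Gamma_\ell/(r\gamma)$. We may therefore use Lemma 2 with
$$\sigma_\ell=14\sqrt{\Gamma_\ell/(r\gamma)},$$
which is at least $\Gamma_\ell$ because $r\gamma\le1$. With $\widetilde O(1/\Gamma_\ell)$ calls, this encodes a vector of norm $\sqrt{n_\ell/M}/(c_f'\sigma_\ell)$.

Put $q_\ell=10\Gamma_\ell/\gamma\ge1$. By Theorem 2, estimate $\sqrt{n_\ell}$ to error $\xi_\ell=1/(16L\sqrt{q_\ell})$, and let $\hat n_\ell$ be the square of the estimate. The number of calls is
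$$\widetilde O\left(\frac{\sigma_\ell\sqrt M}{\xi_\ell\,\Gamma_\ell}\right)=\widetilde O\left(\frac{\sqrt{M/r}}{\gamma}\right)$$
at every level. Summing over the levels and the tests adds only logarithmic factors.

**Correctness of the test.** The windows may contain many eigenvalues with index above $j$, so we bound the error relative to their contribution. Split $n_\ell=n_\ell^-+n_\ell^+$ into the terms with $k\le j$ and those with $k>j$. Let $n^+=\sum_\ell n_\ell^+$.

Separation gives $n_\ell^-\le1+\frac32\Gamma_\ell/\gamma\le q_\ell$. Hence $\sqrt{n_\ell}\le\sqrt{q_\ell}\,(1+n_\ell^+)$, and
$$|\hat n_\ell-n_\ell|\le2\xi_\ell\sqrt{n_\ell}+\xi_\ell^2\le\frac{1+n_\ell^+}{4L}.$$
Thus $\hat n=\sum_\ell\hat n_\ell$ satisfies $|\hat n-n|\le(1+n^+)/4$. The test answers *left* exactly when $\hat n>j+1/2$.

- If $\mu_j\ge E$, then $n^+=0$ and $n\le j$. So $\hat n\le j+1/4$, and the answer is *right*.
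- If $\mu_j\le E-h$, then $n=j+1+n^+$. So $\hat n\ge j+3/4$, and the answer is *left*.

A union bound over all the estimates completes the proof. ∎

## Appendix D: Proof of Lemma 5

Draw independent vectors $\mathbf g_1,\dots,\mathbf g_J\in\{\pm M^{-1/2}\}^M$, each with uniform and $2J$-wise independent signs. Such signs are given by one output bit of a uniformly random polynomial of degree less than $2J$ over $\mathbb F_M$. Draw independent uniform $t_1,\dots,t_J\in[-1,1]$, and set
$$\mathbf g=\frac1J\sum_{l=1}^Jt_l\,\mathbf g_l .$$
Each entry of $\sqrt M\mathbf g$ lies in $[-1,1]$ and can be computed to negligible error in time $\widetilde O(1)$. Hadamard gates and a controlled rotation therefore encode $\mathbf g$.

For a real unit vector $\mathbf w$ and $1\le k\le J$, the moment $\mathbb E\langle\mathbf g_l,\mathbf w\rangle^{2k}$ is the same as for fully independent signs. It is at most $(2k-1)!!/M^k$, with equality for $k=1$.

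**Overlap.** The Paley–Zygmund inequality gives $\Pr\big[|\langle\mathbf g_l,\mathbf w_j\rangle|\ge1/\sqrt{2M}\big]\ge1/12$. Some index $l$ has this property, except with probability $(11/12)^J\le\eta/8$. Condition on the vectors, choose such an $l$, and condition on all coefficients except $t_l$. The first inequality in (5) then fails only when $t_l$ lies in an interval of length at most $\eta/2$. This has probability at most $\eta/4$.

**Weight.** Each random variable $\langle\mathbf g,\mathbf w_k\rangle^2$ has $L^J$ norm at most $2J/M$, by the moment bound and Minkowski's inequality. A second use of Minkowski's inequality, followed by Lemma 3(b), gives
$$\big(\mathbb E\,W_{\mathbf g}(\mu_j,\gamma)^J\big)^{1/J}\le2J\,W_\Phi(\mu_j,\gamma)\le42J/r .$$
By Markov's inequality, the second inequality in (5) fails with probability at most $2^{-J}\le\eta/8$.

The three failure probabilities sum to at most $\eta/2$. ∎

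## Appendix E: Proof of Theorem 4

**Common setup.** Put $s_l=1/4+l\Delta$ for $0\le l\le2m+1$. All these levels lie in $[1/4,1/2]$. The hard inputs are real symmetric matrices $S$ with eigenvalues among these levels, the lowest $m$ of them simple.

To bound calls to $U_1$, take $(S_1,S_2)=(S,I/4)$. To bound calls to $U_2$, take $(S_1,S_2)=(I/2,\tfrac34I-S)$. In both cases $e^{-S_2}e^{S_1}=e^{S-I/4}$, and (2) holds. The two cases have the same proof, so we treat the first. The oracle is
$$U_S=\begin{pmatrix}S/\alpha&\sqrt{I-S^2/\alpha^2}\\ \sqrt{I-S^2/\alpha^2}&-S/\alpha\end{pmatrix}.$$
By its power series, $A\mapsto\sqrt{I-A^2}$ is Lipschitz with constant $1/\sqrt3$ on Hermitian matrices of norm at most $1/2$. Therefore
$$\|U_S-U_{S'}\|\le2\|S-S'\|/\alpha.\tag{E1}$$

All rows of $X$ will equal one known vector $\mathbf x$. Call $S$ and $S'$ *opposed* if, for at least half of the labels $m-n\le j<m$, one of them has $|y_{ij}|=0$ and the other has $|y_{ij}|=3\epsilon$.

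The ideal output laws of opposed inputs are at total variation distance at least $1/2$. The actual laws are then at distance at least $1/4$. After purification, the final states of the algorithm on these inputs have overlap at most $\sqrt{15}/4$ in absolute value.

**The term $R/\epsilon$.** Let $S=\operatorname{diag}(s_0,\dots,s_m,s_{m+1},\dots,s_{m+1})$. Let $\mathcal T$ consist of the integers $m-n,\ m-n+2,\dots$ that are less than $m$, so that $|\mathcal T|=\lceil n/2\rceil$. Put
$$\mathbf x=\frac{R}{\sqrt{|\mathcal T|}}\sum_{t\in\mathcal T}\mathbf e_{t+1}.$$
Obtain $S'$ by rotating each plane $\operatorname{span}(\mathbf e_t,\mathbf e_{t+1})$, $t\in\mathcal T$, through the angle $\vartheta$ with $\sin\vartheta=3\epsilon\sqrt{|\mathcal T|}/R\le1$.

For $t\in\mathcal T$, the value $|y_{it}|$ is $0$ for $S$ and $3\epsilon$ for $S'$. The two inputs are thus opposed, while $\|S-S'\|=\Delta\sin\vartheta$. By (E1), one call increases the distance between the two computations by at most $2\Delta\sin\vartheta/\alpha$. The number of calls is therefore $\Omega(\alpha R/(\epsilon\Delta\sqrt n))$.

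**The term $\sqrt M$.** Let $k=\lfloor n/2\rfloor$. We use diagonal matrices with three groups of coordinates.

- There are $m-n$ fixed coordinates, with levels $s_0,\dots,s_{m-n-1}$.
- There are $n$ fixed *visible* coordinates, indexed by $0\le q<n$, with levels $s_{m-n+2k+1+q}$.
- The other $M-m$ coordinates have level $s_{m+2k+1}$, except for some *marked* ones. The marked coordinates have distinct levels among the $2k+1$ values $s_{m-n},\dots,s_{m-n+2k}$.

Let $\mathcal A$ and $\mathcal B$ be the families with $k$ and $k+1$ marked coordinates, respectively. Let $\mathbf x$ equal $3\epsilon$ on the visible coordinates with even $q$, and zero elsewhere. Then $\|\mathbf x\|\le R$.

Consider a label $j=m-n+k+q$ with $0\le q<n-k$. In $\mathcal A$, the value $|y_{ij}|$ is $3\epsilon$ for even $q$ and $0$ for odd $q$. In $\mathcal B$, the extra marked eigenvalue shifts the visible labels by one, and the two cases are exchanged. Since $n-k\ge n/2$, every member of $\mathcal A$ is opposed to every member of $\mathcal B$.

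Relate $S\in\mathcal A$ to $S'\in\mathcal B$ if $S'$ is obtained from $S$ by marking one more coordinate $l$. Choose a related pair uniformly at random. Given $S$, the coordinate $l$ is uniform on $M-m-k$ values. Given $S'$, it is uniform on $k+1$ values.

Let $\Pi_l$ project the system register of the oracle onto coordinate $l$, and let $\phi_S,\phi_{S'}$ be the states just before a call. The two oracles commute with $\Pi_l$ and agree outside its range. By (E1), they differ by at most $6n\Delta/\alpha$. The call therefore changes $\langle\phi_S,\phi_{S'}\rangle$ by at most
$$\frac{6n\Delta}{\alpha}\,\|\Pi_l\phi_S\|\,\|\Pi_l\phi_{S'}\| .$$
By the Cauchy–Schwarz inequality, the expectation of this quantity is at most
$$\frac{6n\Delta}{\alpha\sqrt{(M-m-k)(k+1)}}\le\frac{12\Delta}{\alpha}\sqrt{\frac nM},$$
where we used $M-m-k\ge M/2$ and $k+1\ge n/2$. All other operations are the same for both inputs and preserve the overlap. Since $\mathbb E|\langle\phi_S,\phi_{S'}\rangle|$ must fall from $1$ to at most $\sqrt{15}/4$, the number of calls is $\Omega(\alpha\sqrt M/(\Delta\sqrt n))$.

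The larger of the two bounds is at least half their sum, which proves the theorem. ∎

## References

[1] S. Lloyd, M. Mohseni, and P. Rebentrost, Nat. Phys. **10**, 631 (2014).

[2] I. Cong and L. Duan, New J. Phys. **18**, 073011 (2016).

[3] C.-H. Yu, F. Gao, S. Lin, and J. Wang, Quantum Inf. Process. **18**, 249 (2019).

[4] S.-J. Wang, S. Yan, J. Yang, C.-G. Zhou, and X. Fu, IEEE Trans. Image Process. **23**, 920 (2014).

[5] Y.-M. Li, H.-L. Liu, S.-J. Pan, S.-J. Qin, F. Gao, and Q.-Y. Wen, *A general quantum matrix exponential dimensionality reduction framework based on block-encoding*, arXiv:2306.09606 (2023).

[6] L. Lin and Y. Tong, Quantum **4**, 372 (2020).

[7] N. S. Mande and R. de Wolf, *Tight bounds for quantum phase estimation and related problems*, arXiv:2305.04908.

[8] S. Jeffery and F. Witteveen, *Optimal quantum algorithm for ground-state energy estimation with a guiding state*, arXiv:2608.24494.

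[9] B. Chen, M. Gao, X. Wang, and S. Zhou, *Optimal query complexity for ground-state preparation*, arXiv:2609.35668.

[10] Y. Chen, A. Gilyén, and R. de Wolf, *A quantum speed-up for approximating the top eigenvectors of a matrix*, arXiv:2405.14765.

[11] M. Gao, Z. Ji, and Q. Wang, *Quantum approximate k-minimum finding*, arXiv:2412.16586.

[12] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe, in Proc. STOC 2019, pp. 193–204; full version arXiv:1806.01838.

[13] G. Brassard, P. Høyer, M. Mosca, and A. Tapp, Contemp. Math. **305**, 53 (2002).

[14] I. Kerenidis and A. Prakash, in Proc. ITCS 2017, pp. 49:1–49:21.

[15] L. Rodino, *Linear Partial Differential Operators in Gevrey Spaces* (World Scientific, 1993), Ch. 1.

[16] J. B. Parker and I. Joseph, Phys. Rev. A **102**, 022422 (2020).

[17] A. M. Dalzell, *A shortcut to an optimal quantum linear system solver*, arXiv:2406.12086.

[18] G. H. Low and Y. Su, *Quantum linear system algorithm with optimal queries to initial state preparation*, arXiv:2410.18178.

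[19] A. M. Dalzell and Y. Su, *Quantum oblique eigenprojection*, arXiv:2609.40254.

[20] A. Ambainis, in Proc. STACS 2012, pp. 636–647.

[21] K. Chen, M. Gao, T. Li, Q. Wang, and X. Wang, *Quantum multi-level estimation of functionals of discrete distributions*, arXiv:2605.03685.

[22] A. Ta-Shma, in Proc. STOC 2013, pp. 881–890.

[23] A. Ambainis, J. Comput. Syst. Sci. **64**, 750 (2002).

[24] A. Nayak and F. Wu, in Proc. STOC 1999, pp. 384–393.

[25] E. W. Cheney, *Introduction to Approximation Theory* (McGraw-Hill, 1966), Ch. 4.
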